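# From 2-Circulant Inequalities to Treewidth Four: Fast Separation for the Max-Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaparis and Letchford gave an $O(n^5)$ separation algorithm for a generalisation of the 2-circulant inequalities for the max-cut problem. We show that, with only logarithmic overhead, one can separate a family that also contains *every* valid inequality whose support graph has treewidth at most four. Our algorithm is deterministic, and takes $O(n^5\log^9 n\,\log(nD))$ time on a point whose components have common denominator $D$. A randomised version uses $n^{5+o(1)}$ arithmetic operations, whatever the value of $D$. For infinitely many $n$, the algorithm cuts off points that satisfy all valid inequalities of pathwidth up to $\log_3 n-O(1)$, even when nodes may be repeated.

**Keywords:** max-cut problem, cut polytope, separation, treewidth.

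## 1 Introduction

A set $S$ of nodes in an undirected graph determines a *cut* $\delta(S)$, made up of the edges that join $S$ to its complement. In the *max-cut* problem, the edges carry weights and one seeks a heaviest cut. The problem is strongly $\mathcal{NP}$-hard [8], and its polyhedral structure has been studied at length [5].

To use a family of valid inequalities in a cutting-plane method, one needs a *separation algorithm*, which finds a member of the family violated by a given point, or reports correctly that there is none. For the *2-circulant* inequalities of Poljak and Turzik [17], such algorithms appear in [12, 14, 15]. In particular, the main theorem of Kaparis and Letchford [12] states that a generalisation of these inequalities can be separated in $O(n^5)$ time, where $n$ is the number of nodes, provided that the point satisfies certain weakened triangle inequalities.

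The support graph of a 2-circulant inequality has treewidth at most four. We show that this property alone is enough to obtain the exponent five. Our algorithm separates a family that contains the generalised 2-circulant inequalities, their switchings, and all other valid inequalities of treewidth at most four. It accepts any rational point in the unit cube, and it solves no linear program (LP). Instead, it performs $O(\log n)$ shortest-path computations. The resulting running time is $O(n^5\log^9 n\,\log(nD))$, where $D$ is a common denominator of the components of the point, or $n^{5+o(1)}$ arithmetic operations if randomisation is allowed. Thus the worst-case time is slightly above that of [12], and the gain lies in the family. The only earlier way that we know to cover all of these inequalities is to solve an LP with $\Theta(n^4)$ variables and $\Theta(n^5)$ constraints.

We also prove that the gain cannot be obtained from path-like inequalities. For each fixed $p$, our algorithm cuts off points that satisfy all valid inequalities of pathwidth at most $p$, all single-variable disjunctive cuts derived from the triangle inequalities, and the standard semidefinite constraint.

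Section 2 covers earlier work. The algorithm is developed in Section 3, the strength of the family is studied in Section 4, and Section 5 contains some closing remarks. We write $V_n=\{1,\dots,n\}$, with $n\ge5$, and $E_n$ for the set of pairs of distinct nodes. For $x\in\mathbb R^{E_n}$ we put $x_{ii}=0$ and $X_{ij}=1-2x_{ij}$. The point to be separated is $x^*$, and $X^*$ is the corresponding matrix. The notation $\tilde O$ hides factors polylogarithmic in $n$.

## 2 Literature Review

We recall only what is needed later. The standard reference on the cut polytope is [5].

### 2.1 The cut polytope

The *cut polytope* $\mathrm{CUT}_n$ is the convex hull of the incidence vectors of the cuts in the complete graph on $V_n$. It is full-dimensional [1]. Its vertices are the points with $X_{ij}=s_is_j$ for some *sign vector* $s\in\{\pm1\}^n$. The *support graph* of an inequality consists of the edges with non-zero coefficients.

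The simplest facets are given by the *triangle* inequalities
$$x_{ij}+x_{ik}+x_{jk}\le2,\qquad x_{ij}-x_{ik}-x_{jk}\le0 .$$
Barahona and Mahjoub [1] also introduced the *odd bicycle wheel* inequalities, whose support graph is an odd cycle together with two nodes adjacent to all others. Poljak and Turzik [17] proved that, for $c\ge5$ with $c\equiv1\pmod 4$ and distinct nodes $v_1,\dots,v_c$, the 2-circulant inequality
$$\sum_{i=1}^c\big(x_{v_iv_{i+1}}+x_{v_iv_{i+2}}\big)\le 3(c-1)/2 \tag{1}$$
defines a facet. Here the indices are read modulo $c$.

### 2.2 Switching and collapsing

Two operations preserve validity. *Switching* on a set $S$ replaces $x_e$ by $1-x_e$ for each $e\in\delta(S)$ [1]. It does not change the support graph.

For the second operation, let $\sum a_{uv}x_{uv}\le b$ be valid for the cut polytope on a finite set $N$, and let $\varphi:N\to V_n$ be any map. The inequality
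$$\sum a_{uv}\,x_{\varphi(u)\varphi(v)}\le b$$
is valid for $\mathrm{CUT}_n$, and is called a *collapsing* of the original one [4]. Informally, collapsing allows nodes to be repeated. The generalised 2-circulant inequalities of [12], switched or not, are collapsings of switchings of (1).

### 2.3 Tree decompositions

A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called *bags*. Each edge of the graph must lie in some bag, and the bags containing any given vertex must form a non-empty subtree. The *width* is the largest bag size minus one. The *treewidth* of the graph is the least possible width, and the *pathwidth* is the least possible width when the tree is a path. A graph on $n$ vertices has a decomposition of least width with at most $n$ bags. By the treewidth or pathwidth of an inequality we mean that of its support graph.

The *Strahler number* of a rooted tree is $\max\{r_1,r_2+1\}$, where $r_1\ge r_2$ are the two largest Strahler numbers of the subtrees rooted at the children of the root, and missing values count as zero (see [7]). The trees with Strahler number 1 are the paths rooted at one end. A tree with Strahler number $r$ has at least $2^r-1$ nodes. Subdividing or contracting an edge does not increase the Strahler number.

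Esparza, Kiefer and Luttenberger [6] developed a version of Newton's method for fixed-point equations over semirings. Each iteration solves a linear system, and accounts for the derivation trees of the next Strahler number. We borrow this idea in Subsection 3.4.

### 2.4 Separation

The following results are the closest to ours.

- Graphs of treewidth at most three have no $K_5$ minor. By [1], all valid inequalities of treewidth at most three therefore follow from the triangle inequalities, which can be checked in $O(n^3)$ time.
- Gerards [9] separated the odd bicycle wheel inequalities in $O(n^5)$ time.
- Letchford [14] showed that the switched odd bicycle wheel and 2-circulant inequalities follow from the triangle inequalities and disjunctions $(x_e=0)\vee(x_e=1)$, used one at a time. This leads to an algorithm that solves one LP per edge.
- Letchford and Sørensen [15] gave an $O(n^5)$ algorithm for another family that contains both classes.
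- Kaparis and Letchford [12] gave a simpler $O(n^5)$ algorithm for generalised and switched 2-circulant inequalities. If $x^*$ satisfies the triangle inequalities and has $f$ fractional components, it runs in $O(nf^2)$ time. With Mourtos, they later found a wider class of facets, together with a polynomial-time separation algorithm [13].
- A fixed level of the Sherali–Adams hierarchy [18] implies all valid inequalities of a given treewidth [19]; see also [3]. For treewidth four, one obtains an LP with $\Theta(n^4)$ variables and $\Theta(n^5)$ constraints. Polynomial-time separation of a superclass is thus known. However, the general LP bounds that we are aware of are at least quadratic in the number of variables, which here means $n^8$ or worse.

### 2.5 Shortest paths

Consider a digraph with $p$ nodes, $q$ arcs, a source, and arc lengths of either sign. We need to compute the distances from the source, or else find a negative dicycle. Following the work of Bernstein, Nanongkai and Wulff-Nilsen [2], two bounds are now available.

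- For integer lengths of absolute value at most $W$, Haeupler, Jiang and Saranurak [10, Theorem 1.1] give a deterministic $O(q\log^8p\,\log(pW))$ algorithm.
- For real lengths, Hair, Li, Li and Zhang [11, Theorem 1.1] give a Las Vegas shortest-path algorithm that uses $q^{1+o(1)}$ operations with high probability.

It is enough for the second algorithm to work when there is no negative dicycle. Indeed, one can run it with a time limit and check its answer. A binary search over the list of arcs then locates the first arc whose insertion creates a negative dicycle. Dijkstra's algorithm, with the distances for the preceding arcs as potentials, finds the dicycle. This costs a logarithmic factor.

## 3 The New Separation Algorithm

Subsection 3.1 defines our family of inequalities. In Subsections 3.2 and 3.3, we show that a violated member can always be assembled from small pieces with unit coefficients. Subsection 3.4 explains how to find such an assembly quickly.

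### 3.1 The family

**Definition 1** *For $r\ge1$, the family $\mathcal F_r$ consists of all collapsings onto $V_n$ of valid inequalities whose support graph has a rooted tree decomposition of width at most four and Strahler number at most $r$.*

No bound is placed on the size of the set $N$ that is collapsed.

**Lemma 1** *The family $\mathcal F_1$ contains all collapsings of switched 2-circulant and odd bicycle wheel inequalities. If $r\ge\lceil\log_2n\rceil$, then $\mathcal F_r$ contains every valid inequality for $\mathrm{CUT}_n$ of treewidth at most four.*

**Proof.** For (1), use the path of bags $\{v_1,v_2,v_i,v_{i+1},v_{i+2}\}$, $i=3,\dots,c-2$. For a bicycle wheel with hubs $h,h'$ and cycle $v_1,\dots,v_c$, use the bags $\{h,h',v_1,v_i,v_{i+1}\}$, $i=2,\dots,c-1$. For the last statement, note that a tree with at most $n$ nodes has Strahler number at most $\lfloor\log_2(n+1)\rfloor\le\lceil\log_2n\rceil$. □

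### 3.2 Inequalities on five nodes

For $s\in\{\pm1\}^5$, put $X_{ij}=s_is_j$ and $y_i=\prod_{j\ne i}s_j$. Let $\Sigma$ be the set of the sixteen vectors $\sigma\in\{\pm1\}^5$ whose entries have product 1. For $\sigma\in\Sigma$, define
$$p_\sigma(X,y)=q_\sigma(X)+\sigma^Ty,\qquad\text{where } q_\sigma(X)=1+\sum_{i<j}\sigma_i\sigma_jX_{ij}.$$
Expanding $\prod_i(1+\sigma_is_i)+\prod_i(1-\sigma_is_i)$ shows that $p_\sigma$ equals 16 if $s=\pm\sigma$, and 0 otherwise. So $p_\sigma\ge0$ holds for all sign vectors.

Now let $X\in\mathbb R^{10}$ be arbitrary, and define
$$P(X)=\{y\in\mathbb R^5: p_\sigma(X,y)\ge0\text{ for all }\sigma\in\Sigma\}.$$
Call a probability distribution on sign vectors *symmetric* if it is invariant under $s\mapsto-s$. Given $y\in P(X)$, assign probability $p_\sigma(X,y)/32$ to each of $\sigma$ and $-\sigma$. By the orthogonality of the monomials in $s$, this is a symmetric distribution with
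$$\mathbb E[s_is_j]=X_{ij},\qquad \mathbb E\Big[\prod_{j\ne i}s_j\Big]=y_i. \tag{2}$$

The next lemma is the reason why shortest paths can replace linear programming. A *box* is a product of non-empty compact intervals.

**Lemma 2** *There is a finite list $\mathcal L$ of inequalities*
$$a^Ty\le\beta(X),\qquad a\in\{0,\pm1\}^5,$$
*with $\beta$ a rational affine function, that has the following properties. Each member is a non-negative combination of the inequalities $p_\sigma\ge0$. Moreover, whenever a box $J$ is disjoint from $P(X)$, some member satisfies $\min_{y\in J}a^Ty>\beta(X)$.*

**Proof.** For $\lambda\in\mathbb R_+^\Sigma$, let $m(\lambda)=\sum_\sigma\lambda_\sigma\sigma$. If $J\cap P(X)=\emptyset$, LP duality gives a $\lambda$ for which
$$g(\lambda)=\sum_\sigma\lambda_\sigma q_\sigma(X)+\max_{y\in J}m(\lambda)^Ty$$
is negative. The function $g$ is linear on each of the 32 pointed cones
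$$\{\lambda\ge0:\ \eta_im_i(\lambda)\ge0\text{ for }i=1,\dots,5\},\qquad\eta\in\{\pm1\}^5.$$
Hence $g$ is negative on an extreme ray of one of them. These rays are rational and do not depend on $X$ or $J$. For each of them, we put into $\mathcal L$ the inequality $-m(\lambda)^Ty\le\sum_\sigma\lambda_\sigma q_\sigma(X)$, suitably scaled. It remains to show that, on an extreme ray, all non-zero entries of $m(\lambda)$ have the same absolute value.

Let $\Lambda$ be the support of $\lambda$, let $k=|\Lambda|$, and let $Z=\{i:m_i(\lambda)=0\}$. Extremality means that the matrix $(\sigma_i)_{i\in Z,\sigma\in\Lambda}$ has rank $k-1$. The signs in each of its rows split $\Lambda$ into two parts of equal $\lambda$-weight.

If $k=1$, the claim is clear. If $k=2$, then $Z\neq\emptyset$, so the two weights are equal and the claim follows. If $k\ge5$, then $|Z|\ge4$, and $m(\lambda)$ has at most one non-zero entry.

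Finally, let $k\in\{3,4\}$. Suppose that some row splits off a single vector $\sigma$. Then $\lambda_\sigma$ is half of the total weight, so every row gives that same split. The rank is then 1, a contradiction. Thus $k=4$ and every row splits $\Lambda$ into two pairs. As the rank is 3, there are three rows equal, up to sign, to
$$(1,1,-1,-1),\qquad(1,-1,1,-1),\qquad(1,-1,-1,1).$$
Their entrywise product is constant. By the definition of $\Sigma$, the product of the other two coordinates is then constant on $\Lambda$ as well. So the other two entries of $m(\lambda)$ have the same absolute value. □

The list $\mathcal L$ does not depend on $n$, and we regard it as part of the algorithm.

### 3.3 Derivations

For each multiset $Q$ of four nodes of $V_n$, we introduce a symbol $y_Q$, which stands for the product of their signs. The expressions $y_Q$ and $-y_Q$ are called *literals*.

Take a 5-tuple $(v_1,\dots,v_5)$ of nodes, not necessarily distinct, and a member of $\mathcal L$. Substitute $X^*_{v_iv_j}$ for $X_{ij}$, and substitute for $y_i$ the symbol of the multiset obtained by omitting $v_i$. The result has the form $\ell_1+\dots+\ell_k\le\beta$, where $0\le k\le5$, the $\ell_i$ are literals and $\beta$ is a number. From it we form the *rules*
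$$\ell_i\le\beta+\sum_{j\ne i}(-\ell_j)\qquad(i=1,\dots,k), \tag{3}$$
$$0\le\beta+\sum_{j}(-\ell_j). \tag{4}$$
For every literal $\ell$, we also form the rule
$$0\le 0+\ell+(-\ell). \tag{5}$$
Rules are formal expressions and are never simplified. Each has a *head* on the left, which is a literal or $0$, and a *constant* and at most five *tails* on the right. There are $O(n^4)$ literals and $O(n^5)$ rules.

**Definition 2** *Let $h$ be a literal or $0$. The* empty derivation *of $h$ stands for the bound $h\le1$, and has cost 1 and Strahler number 0. Any other* derivation *of $h$ consists of a rule with head $h$ and a derivation of each of its tails. Its* cost *is the constant of the rule plus the costs of those derivations. Its* Strahler number *is that of the rooted tree formed by the rules that it uses.*

The next two lemmas show that separating $\mathcal F_r$ amounts to finding a derivation of $0$ with negative cost.

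**Lemma 3** *Consider a derivation of $0$ with negative cost and Strahler number at most $r$. Add up the constants of its rules, regarded as affine functions of $X$, and add 1 for each empty derivation used. The statement that this sum is non-negative is a member of $\mathcal F_r$, and it is violated by $x^*$.*

**Proof.** We build a set $N$, a map $\varphi$ and one bag per rule, working down from the root. The root rule receives one new element for each entry of its 5-tuple, or of its multiset $Q$ in case (5). The map $\varphi$ sends each element to its entry.

Each tail of a rule now refers to four elements of that rule's bag. Suppose that the tail is derived by a further rule, which must be of type (3). Four entries in the tuple of that rule belong to its head. We identify them with the four elements just mentioned, in a way that respects $\varphi$, and we create a new element for the fifth entry. The bags form a tree decomposition of width at most four and Strahler number at most $r$.

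Each rule, and each bound coming from an empty derivation, is now an inequality valid for all sign vectors on $N$. When these are added, all products of four signs cancel. What remains is a valid inequality for the cut polytope on $N$, in which every edge with non-zero coefficient lies in a bag. Its collapsing by $\varphi$ is the stated inequality, and its slack at $x^*$ is the cost of the derivation. □

**Lemma 4** *If $x^*$ violates a member of $\mathcal F_r$, then $0$ has a derivation with negative cost and Strahler number at most $r$.*

**Proof.** Assume that there is no such derivation. Take any member of $\mathcal F_r$, with its set $N$, map $\varphi$ and rooted tree decomposition. We show that $x^*$ satisfies it.

We first normalise the decomposition. Pad each bag to size five with new elements, mapped anywhere by $\varphi$. Contract the tree edges that join equal bags. Then subdivide the remaining edges, exchanging one element at a time, until adjacent bags share exactly four elements. The Strahler number is still at most $r$.

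For a tree node $t$, let $B_t$ be its bag and let $Q_t$ be the intersection of $B_t$ with the bag of its parent. At the root, let $Q_t$ be any four elements of $B_t$. Let $N_t$ be the union of the bags in the subtree rooted at $t$, and let $r_t$ be the Strahler number of that subtree. Call a symmetric distribution on $\{\pm1\}^{N_t}$ *faithful* if $\mathbb E[s_us_v]=X^*_{\varphi(u)\varphi(v)}$ whenever $u$ and $v$ share a bag of the subtree.

We prove, from the leaves upwards, that there is a non-empty interval $I_t=[L_t,U_t]$ such that:

(a) the literals $y_{\varphi(Q_t)}$ and $-y_{\varphi(Q_t)}$ have derivations of cost at most $U_t$ and $-L_t$, respectively, each with Strahler number at most $r_t$;

(b) every number in $I_t$ equals $\mathbb E[\prod_{u\in Q_t}s_u]$ for some faithful distribution on $\{\pm1\}^{N_t}$.

Number the elements of $B_t$ from 1 to 5 so that $Q_t=B_t\setminus\{1\}$, and let $P$ be the polyhedron $P(X)$ for the values $X_{ij}=X^*_{\varphi(i)\varphi(j)}$. For $i=1,\dots,5$, consider the children $c$ of $t$ with $Q_c=B_t\setminus\{i\}$. Let $U^i$ be the minimum of $1$ and their values $U_c$, and let $L^i$ be the maximum of $-1$ and their values $L_c$. Each of the bounds $U^i$ and $-L^i$ is *supplied* by a derivation of no greater cost, which either is empty or comes from one child through (a). Note that, if no child supplies two tails of a rule, the resulting derivation has Strahler number at most $r_t$.

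Suppose that $L^i>U^i$ for some $i$. These two bounds do not come from the same child, since each $I_c$ is non-empty. Rule (5) then gives a derivation of $0$ with cost at most $U^i-L^i<0$, contrary to our assumption. So $J=\prod_i[L^i,U^i]$ is a box.

Next, suppose that $J\cap P=\emptyset$. Take the member of $\mathcal L$ given by Lemma 2. Different coordinates are supplied by different children, so rule (4) gives a derivation of $0$ with cost at most $\beta-\min_{y\in J}a^Ty<0$. This is again a contradiction. We can therefore define $I_t$ to be the projection of the non-empty polytope $J\cap P$ onto the first coordinate.

We now prove (a). If $U_t=U^1$, we use the derivation that supplies $U^1$. Otherwise, take $\omega\in(U_t,U^1]$ and replace the first side of $J$ by $[\omega,U^1]$. The new box is disjoint from $P$, so some member of $\mathcal L$ is violated throughout it. That member is not violated throughout $J$, because it holds on $J\cap P$. This forces $a_1=1$, and hence
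$$\beta+\sum_{i=2}^5\ \max_{y_i\in[L^i,U^i]}(-a_iy_i)<\omega .$$
Since $\mathcal L$ is finite, we can let $\omega$ decrease to $U_t$ and obtain a member for which the left-hand side is at most $U_t$. Its rule of type (3) gives the required derivation. The argument for $L_t$ is symmetric.

To prove (b), choose $y\in J\cap P$ with the desired first coordinate, and let $\mu$ be the distribution on $\{\pm1\}^{B_t}$ described in (2). For each child $c$, the coordinate of $y$ that belongs to $Q_c$ lies in $I_c$. By induction, it is attained by a faithful distribution $\mu_c$ on $\{\pm1\}^{N_c}$. A symmetric distribution on four signs is determined by the means of the six pairwise products and of the product of all four. Hence $\mu$ and $\mu_c$ agree on $Q_c$. The sets $N_c\setminus Q_c$ are disjoint from each other and from $B_t$. We can therefore draw the signs on $B_t$ from $\mu$, and then extend them to each $N_c$ using $\mu_c$ conditioned on the signs on $Q_c$. The result is faithful, which proves (b).

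At the root, we obtain a faithful distribution on all of $N$. Taking expectations in the valid inequality on $N$ shows that its collapsing holds at $x^*$. □

### 3.4 The algorithm

A rule may have several tails and a negative constant, so finding a cheapest derivation is not itself a shortest-path problem. However, in a derivation with Strahler number $\rho$, at most one tail of each rule has a derivation with Strahler number $\rho$. The costs of the other tails can be treated as already known. This gives Algorithm 1, which is a min-plus form of the Newton iteration of [6]. Its digraphs may have loops and parallel arcs.

**Algorithm 1:** Exact separation of $\mathcal F_r$.

**Input:** A rational point $x^*\in[0,1]^{E_n}$ and an integer $r\ge1$.

**Output:** A member of $\mathcal F_r$ violated by $x^*$, or a report that none exists.

```
Form the rules (3)-(5);
Set u_0(h) = 1 for h = 0 and for every literal h;
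for ρ = 1, ..., r do
    Create a digraph G_ρ whose nodes are a source o, the literals and 0;
    for each node h other than o do
        add an arc (o, h) of length u_{ρ-1}(h);
    for each rule h ≤ β without tails do
        add an arc (o, h) of length β;
    for each rule h ≤ β + ℓ_1 + ... + ℓ_k and each j = 1, ..., k do
        add an arc (ℓ_j, h) of length β + Σ_{i≠j} u_{ρ-1}(ℓ_i);
    Compute the distances u_ρ(h) from o, or find a negative dicycle;
    if a negative dicycle was found, or u_ρ(0) < 0, then
        output the inequality given by a negative walk from o to 0, and stop;
end
Report that x* satisfies every member of F_r.
```

**Lemma 5** *Suppose that round $\rho$ is reached. Each walk from $o$ to $h$ in $G_\rho$ yields a derivation of $h$ with Strahler number at most $\rho$, whose cost is the length of the walk. Conversely, for each derivation of $h$ with Strahler number at most $\rho$, there is a walk from $o$ to $h$ whose length is at most its cost.*

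**Proof.** We use induction on $\rho$. We may assume that $u_{\rho-1}(h)$ is the least cost of a derivation of $h$ with Strahler number at most $\rho-1$, as this is clear for $u_0$ and otherwise follows from the lemma for the previous round.

The first arc of a walk represents either such a derivation or a rule without tails. Each later arc applies a rule. One of its tails is derived by the preceding part of the walk, and the others have cheapest derivations with Strahler number at most $\rho-1$. So the Strahler number never exceeds $\rho$, and the cost equals the length.

For the converse, we use induction on the size of the derivation. If it is empty, or its root rule has no tails, a single arc from $o$ suffices. Otherwise, choose a tail $\ell_j$ of the root rule whose derivation has the largest Strahler number. Every other tail $\ell_i$ has a derivation with Strahler number at most $\rho-1$, and hence with cost at least $u_{\rho-1}(\ell_i)$. Take the walk to $\ell_j$ given by induction, and append the arc $(\ell_j,h)$ of the root rule. □

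We can now state the main result. In part (a), time is measured in operations on integers of $O(\log(nD))$ bits.

**Theorem 1** *Let $x^*\in[0,1]^{E_n}$ be rational, with common denominator $D$, and let $1\le r\le n$. Algorithm 1 solves the separation problem for $\mathcal F_r$. It can be implemented to run:*

*(a) deterministically, in $O\big(r\,n^5\log^8n\,\log(nD)\big)$ time;*

*(b) as a Las Vegas algorithm that uses $r\,n^{5+o(1)}$ arithmetic operations with high probability, independently of $D$.*

**Proof.** Suppose that the algorithm completes all $r$ rounds without stopping. Then $u_r(0)\ge0$, and Lemmas 4 and 5 show that no member of $\mathcal F_r$ is violated.

Suppose instead that it stops in round $\rho$. If there is no negative dicycle, a shortest path from $o$ to $0$ has negative length. Otherwise, the algorithm has found a dicycle of length $-\gamma<0$. It passes through a literal $\ell$, since no arc enters $o$ or leaves $0$. Go from $o$ to $\ell$, traverse the dicycle $M=\lfloor2/\gamma\rfloor+1$ times, and finish with the arc $(\ell,0)$ of rule (5). All labels $u_{\rho-1}$ are at most 1, so this walk has length at most $2-M\gamma<0$. In both cases, Lemmas 3 and 5 give a violated member of $\mathcal F_r$.

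Next we bound the arc lengths. If round $\rho$ ends without stopping, then, by rule (5), every literal $\ell$ satisfies
$$0\le u_\rho(0)\le u_\rho(\ell)+u_{\rho-1}(-\ell)\le u_\rho(\ell)+1 .$$
Thus all labels passed to the next round lie in $[-1,1]$, and all arc lengths are bounded by an absolute constant. They are also multiples of $1/(\kappa D)$, where the constant $\kappa$ is a common denominator of the coefficients in $\mathcal L$. After scaling, they are integers of absolute value $O(D)$. Each digraph has $O(n^4)$ nodes and $O(n^5)$ arcs, and can be built in $O(n^5)$ time. The results in Subsection 2.5 now give the stated bounds for the $r$ rounds.

It remains to compute the output, without writing down the derivation, which may be very large. We keep a shortest-path tree from each completed round. The final walk has $O(n^4)$ distinct arcs, with known multiplicities. Each arc refers to at most one rule and at most four labels from the previous round. Going back through the rounds, we count how often each label is used. Summing these counts over subtrees of the stored tree tells us how often each of its arcs is used. In this way, $O(rn^4)$ arithmetic operations give the multiplicities of all rules and empty derivations, and hence the inequality in Lemma 3. Since $M=O(D)$, and the total count grows by a factor of $O(n^4)$ per round, the counts have $O(r\log n+\log D)$ bits. This step therefore takes $O(r^2n^4)$ time in the model of part (a), which is $O(rn^5)$. □

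Taking $r=\lceil\log_2n\rceil$ and using Lemma 1, we obtain the result announced in the introduction.

**Corollary 1** *Given a rational $x^*\in[0,1]^{E_n}$ with common denominator $D$, one can find a violated valid inequality, or certify that $x^*$ satisfies all valid inequalities of treewidth at most four and all generalised switched 2-circulant inequalities. This takes $O(n^5\log^9n\,\log(nD))$ time deterministically, or $n^{5+o(1)}$ arithmetic operations with high probability.*

As in [12], the inequality returned may involve repeated nodes, and need not define a facet. Also as in [12], integral components of $x^*$ can be exploited.

**Proposition 1** *If $x^*$ is known to satisfy the triangle inequalities and has $f$ fractional components, the deterministic bound in Corollary 1 can be replaced by $\tilde O\big((n^2+(f/n)^5)\log(2D)\big)$.*

**Proof.** If $X^*_{ij}=\pm1$, the triangle inequalities give $X^*_{ik}=X^*_{ij}X^*_{jk}$ for all $k$. So the condition $X^*_{ij}=\pm1$ is an equivalence relation. Suppose that it has $\nu$ classes. Every node is incident with at least $\nu-1$ fractional edges, and therefore $\nu\le1+2f/n$.

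In $O(n^2)$ time, choose a representative $\pi(i)$ of the class of each node $i$, and put $\tau_i=X^*_{i\pi(i)}$. Then $X^*_{ij}=\tau_i\tau_jX^*_{\pi(i)\pi(j)}$. Given a member of $\mathcal F_r$, switch the inequality on $N$ on the set $\{u:\tau_{\varphi(u)}=-1\}$, and collapse it by $\pi\circ\varphi$ instead of $\varphi$. The new member has the same slack at $x^*$ and involves only representatives. It is thus enough to run Algorithm 1 on the $\nu$ representatives, with $r=\lceil\log_2n\rceil$. (This is valid for every $\nu\ge1$, since tuples may repeat nodes.) □

Note that $(f/n)^5=nf^2\,(f/n^2)^3$. When $n\le f\le n^{2-\varepsilon}$ for a fixed $\varepsilon>0$ and $D$ is polynomially bounded, Proposition 1 is therefore polynomially faster than the $O(nf^2)$ bound of [12].

**Proposition 2** *Fix a node $v$. In $\tilde O(n^4\log(2D))$ time, one can find a violated valid inequality, or certify that $x^*$ satisfies every valid inequality whose support graph has treewidth at most three after $v$ is deleted.*

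**Proof.** Such an inequality has a decomposition of width at most four, with at most $n$ bags, all containing $v$. The normalisation in Lemma 4 keeps $v$ in every bag. So only the $O(n^4)$ tuples that contain $v$ are needed to form the rules (3) and (4). □

Under the covariance map (see [5]), this covers all valid inequalities for the Boolean quadric polytope whose quadratic terms form a graph of treewidth at most three.

## 4 Strength of the New Family

We now show that the branching allowed in $\mathcal F_r$ gives cuts that paths cannot give. Subsection 4.1 describes some facets that serve as test cases, and Subsection 4.2 constructs the fractional points.

### 4.1 Facets from triangulated polygons

Let $T$ be a tree with $t$ nodes and maximum degree at most three. Take a triangulation of a convex $(t+2)$-gon whose dual tree is $T$, and let $A$ be the set of its sides and diagonals. Put $n=2t+3$, and identify the nodes $1,\dots,n-1$ with the $t+2$ corners and the $t$ triangles. We write $b\in F$ when $b$ is a corner of the triangle $F$.

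Every cut equals $\delta(S)$ for a unique set $S$ not containing $n$. Define
$$z_i=x_{in},\qquad z_{ij}=(x_{in}+x_{jn}-x_{ij})/2 .$$
At the cut $\delta(S)$, the value $z_i$ indicates whether $i\in S$, and $z_{ij}=z_iz_j$. Consider the inequality
$$\sum_{F\in V(T)}\Big(z_F-\sum_{b\in F}z_{Fb}\Big)+\sum_{bc\in A}z_{bc}+\sum_{FF'\in E(T)}z_{FF'}\ \ge\ 0. \tag{6}$$
For $t=1$ and $t=2$, it is a switching of the 2-circulant inequality on five nodes and of the bicycle wheel inequality on seven nodes, respectively. We call $S$ a *root* if (6) is tight at $\delta(S)$.

**Lemma 6** *Inequality (6) defines a facet of $\mathrm{CUT}_n$ and has treewidth at most four.*

**Proof.** For a triangle $F\in S$ with $k$ corners in $S$, we have $1-k+\binom k2\ge0$. Add these inequalities over all triangles in $S$. A member of $A$ with both ends in $S$ is counted at most twice. If it is counted twice, it is the common diagonal of two triangles $F,F'\in S$, and then $z_{FF'}=1$. So the left-hand side of (6) is at least this sum, which proves validity.

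For the tree decomposition, give each triangle $F$ with corners $b,c,d$ the bag $\{n,F,b,c,d\}$. Subdivide each edge $FF'$ of $T$ with the bag $\{n,F,F',b,c\}$, where $bc$ is the common diagonal.

Now let $g_0+\sum g_iz_i+\sum g_{ij}z_{ij}$ vanish on all roots. We determine its coefficients in turn.

- The roots $\emptyset$, $\{b\}$ and $\{b,c\}$, for corners with $bc\notin A$, give $g_0=g_b=g_{bc}=0$.
- The roots $\{F,b\}$ and $\{F,b,c\}$, for $b,c\in F$, give $g_{Fb}=-g_F$ and $g_{bc}=g_F$. As $T$ is connected, all $g_F$ have a common value $\gamma$.
- For adjacent $F,F'$ with diagonal $bc$, the root $\{F,F',b,c\}$ gives $g_{FF'}=\gamma$.
- Let $d$ be a corner with $d\notin F$. The graph formed by $A$ contains no $K_4$, so some $b\in F$ has $bd\notin A$. The root $\{F,b,d\}$ gives $g_{Fd}=0$.
- Non-adjacent triangles $F,F'$ share at most one corner. Again because there is no $K_4$, there are corners $b\in F\setminus F'$ and $b'\in F'\setminus F$ with $bb'\notin A$. The root $\{F,F',b,b'\}$ gives $g_{FF'}=0$.

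The function is thus $\gamma$ times the left-hand side of (6). □

### 4.2 Comparison with inequalities of small pathwidth

Let $T_0$ be a single node. For $k\ge1$, form $T_k$ by joining a new node to three copies of $T_{k-1}$, each at a node of degree at most one. Then $T_k$ has maximum degree at most three and $(3^{k+1}-1)/2$ nodes. The next lemma is a form of the classical pursuit argument of Parsons [16].

**Lemma 7** *Let each of the sets $W_1,\dots,W_q$ contain at most $k$ nodes of $T_k$. Then $T_k$ has nodes $F_0,\dots,F_q$ such that, for each $j$, the path from $F_{j-1}$ to $F_j$, including its ends, avoids $W_j$.*

**Proof.** The case $k=0$ is trivial. For $k\ge1$, say that an index $j$ *fills* a copy of $T_{k-1}$ if $W_j$ has $k$ nodes in that copy. Such indices cut the sequence into runs, possibly empty, of other indices. For each run, choose a copy that is filled neither by the index just before the run nor by the index just after it, and apply induction inside that copy. If $j$ fills a copy, then $F_{j-1}$ and $F_j$ both lie outside it. The path between them avoids that copy, and hence avoids $W_j$. □

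**Theorem 2** *Let $k\ge5$ and $n=3^{k+1}+2$. There is a rational point $x^*\in[0,1]^{E_n}$ that violates a facet-defining inequality of treewidth at most four, and yet:*

*(a) $x^*$ satisfies every collapsing of every valid inequality of pathwidth less than $k$;*

*(b) for each edge $e$, $x^*$ is a convex combination of points that satisfy the triangle inequalities and have $x_e\in\{0,1\}$;*

*(c) $X^*$ is positive definite.*

**Proof.** We use (6) with $T=T_k$. We work with signed measures $\mu$ on the subsets of $V_n\setminus\{n\}$, and write $[S]$ for the unit mass at $S$. Let $x(\mu)$ be the $\mu$-weighted sum of the incidence vectors of the cuts $\delta(S)$. The *trace* of $\mu$ on a set $W$ is its image under $S\mapsto S\cap W$.

For $b,c\in F$, put
$$\theta(F,b,c)=[\{F,b,c\}]-[\{F,b\}]-[\{F,c\}]+[\{F\}].$$
Under this measure, every monomial in $z$ of degree at most two sums to zero, except for $z_bz_c$, which sums to 1. Moreover, its trace on a set not containing $F$ equals that of $[\{b,c\}]-[\{b\}]-[\{c\}]+[\emptyset]$. For adjacent triangles $F,F'$ with diagonal $bc$, define
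$$\Delta_{FF'}=\theta(F,b,c)-\theta(F',b,c).$$
It follows that $\Delta_{FF'}$ has total mass zero, that $x(\Delta_{FF'})=0$, and that $\Delta_{FF'}$ has zero trace on every set that avoids $F$ and $F'$.

Let $\mu^0$ be the uniform distribution on the roots of (6), and let $\varepsilon>0$ be a small rational. For one triangle $F$, set $\mu^F=\mu^0+\varepsilon[\emptyset]-\varepsilon[\{F\}]$. Extend the definition along the tree by
$$\mu^{F'}=\mu^F+\varepsilon\Delta_{FF'} .$$
The singleton terms telescope, and all other sets that occur are roots. So, for $\varepsilon$ small enough, each $\mu^F$ has total mass 1, has mass $-\varepsilon$ at $\{F\}$, is positive on the roots, and is zero elsewhere. Its mass at $\emptyset$ exceeds $\varepsilon$. Consequently, its trace on any set not containing $F$ is a probability distribution.

All of the measures $\mu^F$ give the same point $x^*=x(\mu^F)$. Taking traces on pairs shows that $x^*\in[0,1]^{E_n}$. The left-hand side of (6) equals 1 at $\delta(\{F\})$, and so equals $-\varepsilon$ at $x^*$.

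For (a), take a valid inequality on $N$, a path decomposition $B_1,\dots,B_q$ with bags of size at most $k$, and a map $\varphi:N\to V_n$. Apply Lemma 7 to the sets $W_j=\varphi(B_j)$. Then $\mu^{F_{j-1}}$ and $\mu^{F_j}$ have the same trace on $W_j$, and this trace is a probability distribution. Pull it back through $\varphi$ to a distribution on the subsets of $B_j$. The distributions for $B_j$ and $B_{j+1}$ agree on $B_j\cap B_{j+1}$, as both come from $\mu^{F_j}$. They can therefore be glued along the path, as in the proof of Lemma 4. We obtain a random cut on $N$ that contains each pair $uv$ in a bag with probability $x^*_{\varphi(u)\varphi(v)}$. Hence the collapsed inequality holds at $x^*$.

For (b), let $e=\{i,j\}$. The triangles that are equal to $i$, or have $i$ as a corner, form a path in $T_k$, possibly empty. The same holds for $j$. A path in $T_k$ misses one of the three copies of $T_{k-1}$. Applying this twice, we find a copy $T'$ of $T_{k-2}$ that misses both paths.

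For $F$ in $T'$, write $\mu^F=\mu_0^F+\mu_1^F$, where $\mu_1^F$ is the part on the sets $S$ with $e\in\delta(S)$. The sets occurring in the measures $\Delta_{FF'}$ inside $T'$ avoid $i$ and $j$, and so do $\emptyset$ and $\{F\}$. Therefore $\mu_1^F$ is non-negative and independent of $F$. Likewise, $x(\mu_0^F)$ and the total mass of $\mu_0^F$, which is positive, are independent of $F$. Given any three nodes, we can choose $F$ in $T'$ different from all three, and then $\mu_0^F$ has a non-negative trace on them. After normalisation, the two parts thus give points that satisfy all triangle inequalities, with $x_e=0$ and $x_e=1$ respectively.

For (c), note that the sign vectors of the roots $\emptyset$, $\{b\}$ and $\{F,b\}$ span $\mathbb R^n$. So the matrix $X$ associated with $x(\mu^0)$ is positive definite, and the same is true of $X^*$ for small $\varepsilon$. □

By Corollary 1, our algorithm cuts off this point. By parts (a) and (b), the algorithms of [12] and [14] do not.

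Theorem 2 also shows that Algorithm 1 needs $\Omega(\log n)$ rounds in the worst case. Indeed, a decomposition of width four and Strahler number $r$ can be turned into a path decomposition with bags of size at most $5r$. To do this, follow a path from the root whose hanging subtrees have Strahler number less than $r$, convert those subtrees recursively, and add to their bags the bag from which they hang. The point above therefore satisfies $\mathcal F_r$ whenever $5r\le k$.

## 5 Concluding Remarks

We have extended the separation theorem of [12] from the 2-circulant inequalities to a family containing all valid inequalities of treewidth at most four, with only logarithmic overhead. The extension is strict, even against inequalities of any fixed pathwidth with repeated nodes. We do not claim that our family contains every cut that the algorithms of [13, 14, 15] can generate, and we have not tested the algorithm computationally.

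Two questions seem natural. The first is whether the logarithmic factors can be removed. The second is whether treewidth five can be handled in $n^{6+o(1)}$ time. Our proof uses the fact that a symmetric distribution on four signs has only one free parameter once $X$ is fixed. On five signs there are five such parameters, so intervals would have to be replaced by polytopes.

## References

[1] F. Barahona & A.R. Mahjoub (1986) On the cut polytope. *Math. Program.*, 36, 157–173.

[2] A. Bernstein, D. Nanongkai & C. Wulff-Nilsen (2022) Negative-weight single-source shortest paths in near-linear time. In *Proceedings of FOCS 2022*, pp. 600–611.

[3] D. Bienstock & N. Özbay (2004) Tree-width and the Sherali–Adams operator. *Discr. Optim.*, 1, 13–21.

[4] C. De Simone, M. Deza & M. Laurent (1994) Collapsing and lifting for the cut cone. *Discr. Math.*, 127, 105–130.

[5] M.M. Deza & M. Laurent (1997) *Geometry of Cuts and Metrics*. Berlin: Springer.

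[6] J. Esparza, S. Kiefer & M. Luttenberger (2010) Newtonian program analysis. *J. ACM*, 57, article 33.

[7] J. Esparza, M. Luttenberger & M. Schlund (2014) A brief history of Strahler numbers. In *Proceedings of LATA 2014*, pp. 1–13. Springer.

[8] M.R. Garey, D.S. Johnson & L.J. Stockmeyer (1976) Some simplified $\mathcal{NP}$-complete graph problems. *Theoret. Comput. Sci.*, 1, 237–267.

[9] A.M.H. Gerards (1985) Testing the odd bicycle wheel inequalities for the bipartite subgraph polytope. *Math. Oper. Res.*, 10, 359–360.

[10] B. Haeupler, Y. Jiang & T. Saranurak (2025) Deterministic negative-weight shortest paths in nearly linear time via path covers. arXiv:2511.08551.

[11] I.M. Hair, G.Z. Li, J. Li & J. Zhang (2026) Bellman-Ford in almost-linear time. arXiv:2607.19346.

[12] K. Kaparis & A.N. Letchford (2018) A note on the 2-circulant inequalities for the max-cut problem. *Oper. Res. Lett.*, 46, 443–447.

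[13] K. Kaparis, A.N. Letchford & I. Mourtos (2022) Generalised 2-circulant inequalities for the max-cut problem. *Oper. Res. Lett.*, 50, 122–128.

[14] A.N. Letchford (2001) On disjunctive cuts for combinatorial optimization. *J. Combin. Optim.*, 5, 299–315.

[15] A.N. Letchford & M.M. Sørensen (2014) A new separation algorithm for the Boolean quadric and cut polytopes. *Discr. Optim.*, 14, 61–71.

[16] T.D. Parsons (1978) Pursuit-evasion in a graph. In *Theory and Applications of Graphs*, Lecture Notes in Mathematics 642, pp. 426–441. Berlin: Springer.

[17] S. Poljak & D. Turzik (1992) Max-cut in circulant graphs. *Discr. Math.*, 108, 379–392.

[18] H.D. Sherali & W.P. Adams (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discr. Math.*, 3, 411–430.

[19] M.J. Wainwright & M.I. Jordan (2004) Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations. Technical Report 671, Department of Statistics, University of California, Berkeley.
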